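# The Irreducible Price of Generality: Logarithmic Workspace in Learned Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning device that may change its conjecture forever, and whose conjectures may each make finitely many errors, can escape the *run-time* penalties that generality imposes on stricter devices. We ask whether any complexity penalty survives this relaxation. One does, and it is exactly logarithmic *workspace*. Suppose such a device learns every union of two deterministic context-free languages. Then, on some cofinite language, almost all of its conjectures use $\Omega(\log n)$ workspace at every large input length. If it learns all context-free languages, the conjectures can also be forced to use $\Omega(\log\log n)$ workspace on nearly all inputs. Both bounds are attained by a single device that learns *every* computable function. By contrast, the unambiguous context-free languages can be learned with no penalty on any regular language.

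*Key words:* Inductive inference; Context-free languages; Sublogarithmic space

## 1 Introduction

Let $co\mathcal Z^*$ be the class of characteristic functions of cofinite languages. Each of its members is computed by a finite automaton, and so by a program that uses *no* workspace. It is easy to learn such programs in the limit [1]. Case, Chen, Jain, Merkle, and Royer [2] showed that a device which has to learn more may be unable to find good programs even for targets this simple. For example, suppose a device converges to a correct program on every context-free language. Then, for each $k$, there is a cofinite language on which its final program uses more than $k$ work squares on at least $k$ inputs [2, Corollary 17]. They proved much stronger results of this kind for run time.

They also found a way out. In $\mathrm{BC}^*$-*learning* [3] the conjectures need not converge. It is enough that almost all of them be correct on almost all inputs. Under this criterion, polynomial time can be learned with run times of optimal degree [2, Theorem 31]. The $\mathrm{BC}^*$ deficiencies exhibited in [2] concern only what can be *proved* about the learned programs. This suggests a question.

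> *Is there a complexity price that even $\mathrm{BC}^*$-learners must pay? If so, how large is it, and how does it grow with the generality of the learner?*

We answer this for workspace. Measure the price of a class by the workspace that its $\mathrm{BC}^*$-learners' conjectures must use on cofinite targets.

- For the unambiguous context-free languages the price is zero (Proposition 14).
- For the unions of two deterministic context-free languages, which have grammars of ambiguity at most two, the worst-case price is $\Omega(\log n)$ (Theorem 3).
- For the class of *all computable functions* it is still $O(\log n)$ (Theorem 9).
- For every class between the context-free languages and the computable functions, the price averaged over inputs of length $n$ is $\Theta(\log\log n)$. If conjectures must read their input in one pass, it is $\Theta(n)$ (Corollary 12).

So the whole worst-case price is incurred in passing from ambiguity one to ambiguity two. We also settle the question, left open in [2, §4], of whether the quantifier on inputs in their Corollary 17 can be strengthened. It can be replaced by "all but a vanishing fraction," with one target serving for every $k$ (Corollary 6). It cannot be replaced by "all but finitely many" (Proposition 14).

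Earlier results yield an exponentially smaller lower bound. From [2, Theorem 8 and Corollary 7(b)] one can deduce that a learner of the context-free languages makes conjectures with unbounded workspace. The gap theorem of [4] then gives $\Omega(\log\log n)$ for infinitely many $n$. It is also known that nonregular deterministic context-free languages require logarithmic space [5]. That bound does not transfer through the sufficient conditions of [2]: these need a $\Sigma_1$ or $\Pi_2$ set of good programs, and running in space $o(\log n)$ is neither kind of property.

Our main construction supplies a $\Sigma_1$ substitute. It encodes computations of *arbitrary length* so that two pushdown automata can check them. Yet any program that accepts the one short string $(0^r1)^r$ using fewer than $r$ memory states must accept the encodings as well. The delicate point is to allow enough encodings for this while giving each computation only finitely many, so that the eventual target is cofinite.

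The construction builds on Hartmanis's valid computations [6] and the $n\mapsto n+n!$ method of [4]. Undecidability proofs for regular separability [7,8] also use pumping to play pushdown automata against finite automata. Our upper bound combines Harrington's general purpose learner [3], looking back as in [2, §8], and Levin's dovetailing [9].

Other costs of general purpose learning are studied in [10], and the synthesis of programs that are fastest modulo a recursive factor in [11]. Recent work such as [12] bounds the memory of the learner itself, which is unrestricted here.

The negative results come first (§§4–5), followed by the positive results that match them (§§6–7).

## 2 Conventions and notation

*Strings.* As in [2], numbers are identified with strings over $\{0,1\}$. The reversal of $u$ is $u^R$. Logarithms are to base 2. In asymptotic bounds $n$ is the input length, and both $O$ and $\Omega$ refer to *all* sufficiently large $n$.

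*Programs.* A program $p$ is a deterministic Turing machine with work tapes, a write-only output tape, and a two-way, read-only input tape. The input lies between endmarkers, and the head starts on the left one. The program computes $\varphi_p$, and it *accepts* $x$ when $\varphi_p(x)=1$. It is *one-way* when no instruction moves the input head left. $\Phi^{\rm WS}_p(x)$ is the number of work squares used on $x$, or $\infty$ if $p$ does not halt on $x$. Constants in bounds on $\Phi_p^{\rm WS}$ may depend on $p$. $W_e$ is the $e$-th r.e. set.

*Memory states.* A *memory state* consists of the control state, the contents and head positions of the work tapes, and the output written so far. It does not include the position of the input head. If $p$ accepts $x$, then $\mu_p(x)$ is the number of distinct memory states in that computation.

For each $p$ there is a constant $c_p$ such that, of the memory states occurring in accepting computations, at most $2^{c_p(k+1)}$ are reached using $k$ or fewer squares. Hence, for accepted $x$,

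$$\Phi^{\rm WS}_p(x)\ \ge\ \frac{\log \mu_p(x)}{c_p}-1. \tag{1}$$

*Classes.* $\mathcal R$ is the class of total computable functions. $\mathcal{REG}$, $\mathcal{UCF}$, and $\mathcal{CF}$ consist of the characteristic functions of the regular, unambiguous context-free, and context-free languages, respectively. $\mathcal D_2$ is the corresponding class for unions of two deterministic context-free languages. Standard facts about automata and grammars are taken from [13].

*Identification.* An inductive inference machine $\mathbf M$ algorithmically maps segments $f|_m=f(0),\dots,f(m-1)$ to programs. *Almost all conjectures of $\mathbf M$ on $f$* have a property when, for all but finitely many $m$, $\mathbf M(f|_m)$ is defined and has it.

$\mathbf M$ $\mathrm{BC}^*$-*identifies* $\mathcal C$ when, for each $f\in\mathcal C$, almost all of its conjectures on $f$ compute finite variants of $f$. It EX-*identifies* $\mathcal C$ when, for each $f\in\mathcal C$, they converge to a single program for $f$. A machine that identifies a class under any of the criteria of [2] also $\mathrm{BC}^*$-identifies it. Our negative results therefore hold for all of those criteria.

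## 3 Two tools

The first tool is the argument of [2, Theorem 8], in the form we need.

**Lemma 1.** *Let $K_0,K_1,\dots$ be uniformly decidable languages, and let $f_e$ be the characteristic function of the complement of $K_e$. Suppose that:*

*(i) $K_e$ is finite whenever $W_e$ is finite.*

*(ii) $G$ is an r.e. set of programs and, whenever $W_e$ is infinite, no member of $G$ computes a finite variant of $f_e$.*

*(iii) $\mathbf M$ $\mathrm{BC}^*$-identifies $\{f_e\mid e\in\mathbb N\}$.*

*Then, for some $f_e\in co\mathcal Z^*$, almost all conjectures of $\mathbf M$ on $f_e$ lie outside $G$.*

**Proof.** Let $E$ be the set of $e$ such that $\mathbf M(f_e|_m)$ is defined and in $G$ for only finitely many $m$. This is a $\Sigma_2$ set. By (ii) and (iii), it contains $\{e\mid W_e\text{ is infinite}\}$, which is not $\Sigma_2$ [14]. So $E$ also contains an $e$ with $W_e$ finite. By (i), $f_e\in co\mathcal Z^*$. □

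The second tool is the pumping method of [4]. For $r\ge1$, put

$$S_r=\{r+j\cdot r!\mid j\ge0\},\qquad B_r=\{0^a1\mid a\in S_r\},\qquad P_r=\bigcup_{s\in S_r}(B_r)^s .$$

We shall use the following padding fact:

$$\text{if }y\in B_r^*\text{ and }k\ge r,\text{ then }y(0^r1)^j\in P_r\text{ for some }j\text{ with }k\le j<k+r!. \tag{2}$$

**Lemma 2.** *Suppose $p$ accepts $x$ and $\mu_p(x)<r$.*

*(a) If $x=uw^rz$ with $w$ nonempty, and $s\in S_r$, then $p$ accepts $uw^sz$ and $\mu_p(uw^sz)<r$.*

*(b) If $x=u(0^r1)^rz$, then $p$ accepts every member of $uP_rz$.*

**Proof.** *Part (a).* Consider a maximal part of the computation during which the input head stays in the block $w^r$. If this part halts, or exits on the side where it entered, then it runs unchanged in $w^s$. This is because $w^r$ is both a prefix and a suffix of $w^s$.

Otherwise it crosses the block, say from left to right. For $1\le i\le r$, let $\tau_i$ be the first time in this part at which the head reaches the $i$-th copy of $w$. There are $i<j$ with the same memory state at $\tau_i$ and $\tau_j$. The number $d=j-i$ divides $r!$, and hence divides $s-r$.

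On $w^s$, the computation runs as before up to $\tau_j$. It then repeats the moves made between $\tau_i$ and $\tau_j$ another $(s-r)/d$ times, shifted right by $d,2d,\dots,s-r$ copies. Finally it makes the remaining original moves, shifted by $s-r$ copies. All shifted positions lie in the longer block and carry the same symbols as before. So the block is left in the same memory state, and no new memory state occurs. Crossings from right to left are symmetric.

*Part (b).* Apply (a) with $w=0^r1$, and then to each run $0^r$ in turn. □

## 4 Negative, worst-case results for BC\*

**Theorem 3.** *Suppose $\mathbf M$ $\mathrm{BC}^*$-identifies $\mathcal D_2$. Then there is an $f\in co\mathcal Z^*$ such that almost all conjectures $p$ of $\mathbf M$ on $f$ satisfy the following. For every $r\ge1$ and every accepted $x$ that begins with $(0^r1)^r$, we have $\mu_p(x)\ge r$.*

*Interpretation.* Almost all of these conjectures compute finite variants of $f$, and so accept every long enough string. At length $n$ we may take $r=\lfloor\sqrt n\rfloor-1$. By (1), they use $\Omega(\log n)$ workspace at every large length. The hard inputs are explicit and are the same for every learner.

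The theorem rests on the following construction.

**Proposition 4.** *From $e$ one can compute two deterministic pushdown automata $D_1,D_2$ such that $K_e=L(D_1)\cap L(D_2)$ has the following properties.*

*(a) If $W_e$ is finite, then $K_e$ is finite.*

*(b) If $W_e$ is infinite, then for all $r\ge1$ and $\ell\ge0$ there are infinitely many $y\in B_r^*$ such that $yz\in K_e$ for every $z$ with $|z|\le\ell$.*

**Proof.** *Records.* Let $Z$ be a deterministic two-stack machine, without input, that enumerates $W_e$ without repetition. On finding the $j$-th element, it pushes $j$ extra symbols onto its first stack, passes once through a special state *report*, and removes those symbols. It enters *report* at no other time. An instruction of $Z$ names a state and two top symbols, and specifies a new state and replacements for those symbols.

Code the instructions, and an end symbol $\dashv$, by distinct binary blocks of a common length, *each containing exactly one 1*. A *record* is the code of $\delta_1\cdots\delta_t\dashv$, where $\delta_1,\dots,\delta_t$ are the first $t$ instructions executed by $Z$ and $\delta_t$ enters *report*. For a record $H$, let $h(H)$ be the height of the first stack at that time. There are $|W_e|$ records, and the $j$-th has $h(H)\ge j$.

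For $k=1,2$, let $A_k$ be the following deterministic pushdown automaton. It reads one bit per move and maintains the state and the $k$-th stack of $Z$. It rejects any block that is not a code. On an instruction, it rejects unless the named state and $k$-th top symbol are the current ones, and otherwise it updates them. At the first $\dashv$ it stops, accepting if the state is *report*. By induction on the number of instructions, $A_1$ and $A_2$ both stop and accept at the end of $H$ exactly when $H$ is a record.

*The two automata.* $D_1$ and $D_2$ read their input in groups

$$0^{a_i}1\,0^{b_i}1\,0^{c_i}1\,0^{d_i}1\qquad(i=1,2,\dots).$$

Put $d_0=0$, $\alpha_i=a_i-2b_i$, and $\beta_i=2a_i-b_i$.

After the third 1 of group $i$, the automaton $D_1$ checks that

$$d_{i-1}+|\alpha_i|\le 2c_i. \tag{3}$$

It then feeds $A_1$ one bit, which is 1 exactly when $\alpha_i>0$. If $A_1$ now accepts, then $D_1$ accepts exactly when the length of the unread input is at most the height of $A_1$'s stack.

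After the fourth 1 of group $i$, the automaton $D_2$ checks that

$$c_i+|\beta_i|\le 2d_i. \tag{4}$$

It then feeds $A_2$ one bit, which is 1 exactly when $\beta_i>0$. If $A_2$ now accepts, then $D_2$ accepts whatever follows.

Each $D_k$ rejects if one of its checks fails, if $A_k$ rejects, or if the input ends before $A_k$ accepts.

*Claim 1:* Each $D_k$ needs only one stack.

*Proof:* It keeps tokens $X$ and $Y$ on top of the stack of $A_k$. To *subtract* means to pop a $Y$ if one is on top, and otherwise to push an $X$.

$D_1$ starts group $i$ with $d_{i-1}$ tokens $X$. It pushes one $Y$ for each 0 of the first run and subtracts twice for each 0 of the second. There are now $d_{i-1}+|\alpha_i|$ tokens, with $Y$ on top exactly when $\alpha_i>0$. It remembers this bit. For each 0 of the third run it pops two tokens, or as many as remain. Then (3) holds exactly when no token is left, in which case $A_1$'s stack is exposed and $A_1$ can move. If $A_1$ continues, $D_1$ pushes an $X$ for each 0 of the fourth run. If $A_1$ accepts, $D_1$ pops $A_1$'s stack against the remaining input.

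$D_2$ starts each group without tokens. It pushes two $Y$'s for each 0 of the first run, subtracts once for each 0 of the second, and remembers whether $Y$ is on top. It pushes an $X$ for each 0 of the third run and pops up to two tokens for each 0 of the fourth. Then (4) holds exactly when no token is left. This proves the claim.

*Claim 2:* On any $x\in K_e$, the words fed to $A_1$ and $A_2$ are the same record.

*Proof:* We have $\beta_i-\alpha_i=a_i+b_i\ge0$. So, at each position common to the two words, a 1 in the first forces a 1 in the second. Every block has exactly one 1, so corresponding blocks are equal. Each word ends at its first $\dashv$, so the words are equal. Since $A_1$ and $A_2$ both accept this word, it is a record.

*The argument for part (a).* It suffices to show that each record $H$ arises from only finitely many $x\in K_e$. Let $g=|H|$. The last test of $D_1$ bounds both $d_g$ and the length of the input after group $g$ by $h(H)$. Working backwards through (4) and (3) bounds every $c_i$, $d_i$, $|\alpha_i|$, and $|\beta_i|$ with $i\le g$ by $4^gh(H)$. Finally,

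$$3a_i=2\beta_i-\alpha_i\qquad\text{and}\qquad 3b_i=\beta_i-2\alpha_i .$$

So $|x|$ is bounded in terms of $H$. This is why the two automata read the same bit through *different* linear forms.

*The argument for part (b).* Choose $s,s'\in S_r$ with $s>2r$ and $s'\ge2s$. Given a record $H$, form $y\in B_r^*$ by writing one group for each bit of $H$, with

$$(a_i,b_i,c_i,d_i)=\begin{cases}(s,r,s',s'),&\text{for the bit }1;\\ (r,s,s',s'),&\text{for the bit }0.\end{cases}$$

Both $\alpha_i$ and $\beta_i$ are positive in the first case and negative in the second. Their absolute values are at most $2s\le s'$, so (3) and (4) hold. Thus $A_1$ and $A_2$ are both fed $H$, and $yz\in K_e$ whenever $s'+1+|z|\le h(H)$. Infinitely many records have $h(H)\ge s'+1+\ell$, and they give distinct strings $y$. □

**Proof (of Theorem 3).** Take $K_e$ from Proposition 4. Deterministic context-free languages are closed under complement, so the functions $f_e$ of Lemma 1 lie in $\mathcal D_2$. Let

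$$G=\{\,p\mid \text{for some }r\ge1\text{ and }z,\ p\text{ accepts }x=(0^r1)^rz\text{ with }\mu_p(x)<r\,\}.$$

This set is r.e. Suppose $W_e$ is infinite and $r,z$ witness that $p\in G$. By Lemma 2(b), $p$ accepts all of $P_rz$. Apply Proposition 4(b) with $\ell=(r+r!)(r+1)+|z|$, and pad by (2) with $k=r$. This shows that $K_e\cap P_rz$ is infinite. So $p$ disagrees with $f_e$ infinitely often. Lemma 1 now gives the theorem. □

## 5 Negative results for most inputs

Few strings begin with $(0^r1)^r$. For learners of all of $\mathcal{CF}$, however, we can let the hard pattern occur anywhere. Put $w_r=1^r(0^r1)^r$.

**Theorem 5.** *Suppose $\mathbf M$ $\mathrm{BC}^*$-identifies $\mathcal{CF}$. Then there is an $f\in co\mathcal Z^*$ such that almost all conjectures $p$ of $\mathbf M$ on $f$ satisfy the following. For every $r\ge1$ and every accepted $x$ that contains $w_r$ as a substring, we have $\mu_p(x)\ge r$.*

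**Corollary 6.** *For such $\mathbf M$ and $f$, almost all conjectures use $\Omega(\log n)$ workspace in the worst case. They use $\Omega(\log\log n)$ workspace on all but a fraction $\exp(-\sqrt n/\log n)$ of the inputs of length $n$.*

One-way programs fare much worse. For such a program, the *state after $u$* is its memory state at the moment the input head moves beyond the prefix $u$.

**Theorem 7.** *Suppose $\mathbf M$ $\mathrm{BC}^*$-identifies $\mathcal{CF}$ and outputs only one-way programs. Then there is an $f\in co\mathcal Z^*$ such that, for almost all conjectures of $\mathbf M$ on $f$ and all $n\ge1$, the states after the $2^n$ strings of length $n$ exist and are pairwise distinct.*

*Interpretation.* These programs accept almost every string, yet they cannot forget a single bit of what they have read. By the count preceding (1), they use $\Omega(n)$ workspace on all but $2^{n/2}$ of the inputs of length $n$.

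**Proof (of Theorem 5).** Let $F$ be the regular set of strings with no substring $11$. Call $y$ a *central part* of $x$ when $x=uyz$ with $|u|=|z|$. Let $\operatorname{core}(x)$ be the longest central part of $x$ that lies in $F$. It exists because $x$ has a central part of length at most 1. The longer central parts are exactly those outside $F$. With $K_e$ as in Proposition 4, define

$$T=\{\,u11z\mid |u|\le2|z|\text{ and }|z|\le2|u|\,\},\qquad K'_e=\{\,x\notin T\mid \operatorname{core}(x)\in 1K_e\,\}.$$

These languages are uniformly decidable.

*Claim 1:* The complement of $K'_e$ is context-free.

*Proof:* $T$ is generated by the rules $S\to 11\mid ASA\mid ASAA\mid AASA$ and $A\to0\mid1$. The complement of $K_e$ is context-free, and hence so is $C=F\setminus 1K_e$. The set of strings with core in $C$ is the union of $C$ and, over $a,b\in\{0,1\}$, the sets

$$\{\,uvz\mid |u|=|z|,\ v\in aCb\setminus F\,\}.$$

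These are context-free. Taking the union with $T$ proves the claim.

*Claim 2:* If $W_e$ is finite, then $K'_e$ is finite.

*Proof:* Let $x=uyz\in K'_e$, where $y$ is the core and $|u|=|z|=k$. Suppose $k>|y|$. The next longer central part contains $11$. So $x=u'11z'$ with both $|u'|$ and $|z'|$ between $k-1$ and $k-1+|y|\le2(k-1)$. This puts $x$ in $T$, a contradiction. Hence $|x|\le3|y|$. By Proposition 4(a), there are only finitely many possible $y$.

*Claim 3:* If $W_e$ is infinite, then for all $r\ge2$ and all strings $u,z$ there is an $s\in S_r$ such that $K'_e\cap u1^sP_rz$ is infinite.

*Proof:* Choose $s\in S_r$ so that $k=|u|+s-1\ge\max(|z|,r)$. Apply Proposition 4(b) with $\ell=(k+r!)(r+1)$. For each resulting $y$, choose $j$ by (2) and put

$$x=u1^s\,y\,(0^r1)^j\,z\ \in\ u1^sP_rz.$$

Deleting $k$ symbols from each end of $x$ leaves $1yv$, where $v$ is a prefix of $(0^r1)^j$. This string lies in $F$ and is preceded in $x$ by a 1, so it is the core. Since $|v|\le\ell$, it lies in $1K_e$. Every occurrence of $11$ in $x$ is within the first or the last $k+1$ symbols. So $x\notin T$ once $y$ is long enough, and the claim follows.

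Now let $G$ be the r.e. set of programs $p$ that accept some $x=uw_rz$ with $\mu_p(x)<r$. Necessarily $r\ge2$. By Lemma 2(a) and then 2(b), such a $p$ accepts all of $u1^sP_rz$ for every $s\in S_r$. If $W_e$ is infinite, it therefore accepts infinitely many members of $K'_e$. Apply Lemma 1 to the languages $K'_e$. □

**Proof (of Corollary 6).** Almost all conjectures accept every long enough string. Since $|w_r|=r^2+2r$, the worst-case bound follows from (1).

For the second bound, take the largest $r$ with $|w_r|\le\frac12\log n$, so that $r=\Theta(\sqrt{\log n})$. A uniformly random string of length $n$ has at least $n/\log n$ disjoint pieces of length $|w_r|$. Each equals $w_r$ independently with probability at least $n^{-1/2}$. So $w_r$ is absent with probability at most $\exp(-\sqrt n/\log n)$. Apply (1) again. □

**Proof (of Theorem 7).** Let $K''_e$ consist of the $x\in K'_e$ of the form $u\operatorname{core}(x)u^R$. It is finite when $W_e$ is. Its complement is the union of the complement of $K'_e$ and

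$$\{\,uaybz\mid |u|=|z|,\ a,b\in\{0,1\},\ a\ne b,\ ayb\notin F\,\},$$

and so is context-free.

Let $G$ be the r.e. set of one-way programs $p$ for which there are distinct strings $u,u'$ of equal length such that either the states after $u$ and $u'$ coincide, or $p$ halts without moving beyond $u$.

Suppose $W_e$ is infinite and $u,u'$ witness that $p\in G$. By Proposition 4(b), $K_e\cap B_1^*$ is infinite. For $y$ in this set, put

$$v=11y1u^R,\qquad v'=11y1(u')^R .$$

The strings $uv$, $u'v$, and $uv'$ all have core $1y$. Their occurrences of $11$ lie within the first or last $|u|+2$ symbols. Hence, for long $y$, we have $uv\in K''_e$, whereas $u'v$ and $uv'$ are not in $K''_e$. But $p$ gives the same result on $uv$ as on one of the other two. So it errs infinitely often on the complement of $K''_e$.

By Lemma 1 there is an $f\in co\mathcal Z^*$ on which almost all conjectures lie outside $G$ and compute finite variants of $f$. Such a conjecture cannot run forever without moving beyond some prefix, since it would then diverge on infinitely many inputs. The theorem follows. □

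## 6 Positive results for general purpose learning

A program that looks back must devote an increasing amount of workspace to checking its sources. We show that this is the only overhead required.

**Definition 8.** A *ruler* is a function $t$ from strings to positive integers such that each value is taken only finitely often, and some program, on input $x$, marks off $t(x)$ squares using $O(t(x))$ workspace. ⋄

For example, $\lfloor\log(|x|+2)\rfloor$ is a ruler.

**Theorem 9.** *For each ruler $t$ there is a machine $\mathbf M_t$ that $\mathrm{BC}^*$-identifies $\mathcal R$ and has the following property. For every $f\in\mathcal R$ and every program $i$ for $f$, almost all conjectures $p$ of $\mathbf M_t$ on $f$ satisfy*

$$(\exists c)(\overset{\infty}{\forall}x)\big[\ \Phi^{\rm WS}_p(x)\le c\cdot(\Phi^{\rm WS}_i(x)+t(x))\ \big].$$

*In particular, on each $f\in\mathcal{REG}$, almost all conjectures use $O(t(x))$ workspace on almost all $x$.*

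In sublogarithmic space a program cannot detect loops by counting steps. We use instead the following fact, which Sipser obtained by searching the configuration graph backwards from the halting configuration.

**Lemma 10** (Sipser [15]). *From a program $i$ one can construct a routine that, given $x$ and $k$ marked work squares, decides whether $i$ halts on $x$ within $k$ squares. The routine always halts and uses $O(k+1)$ workspace.*

**Proof (of Theorem 9).** Fix a segment $\sigma$ of length $m$. For each $s$, let $j_s$ be the least $j\le m$ such that, on every $y<m$, program $j$ outputs $\sigma(y)$ within $s$ steps. Put $j_s=m$ if there is none. Let $C_s$ be the set of $i\le m$ such that there is no $y\le s$ on which $i$ and $j_s$ both halt within $s$ steps with different outputs.

The program $\mathbf M_t(\sigma)$ does the following on input $x$.

1. It marks off $t(x)$ squares.
2. Inside these squares, and without consulting $x$, it runs a fixed routine that computes $C_0,C_1,\dots$ in turn. It stops the routine at its first attempt to use more space. This must happen, because the routine stores $s$. The last completed set $C$ is kept in the finite control, with $C=\emptyset$ if there is none.
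3. For $k=0,1,\dots$, it uses Lemma 10 to test whether some $i\in C$ halts on $x$ within $k$ squares. It runs the first such $i$ found and returns its output.

Let $f\in\mathcal R$, let $i$ be a program for $f$, and let $j^*$ be the least program for $f$. Each $j<j^*$ is wrong or undefined on some argument. Take any $m\ge i$ larger than one such argument for each $j<j^*$, and let $\sigma=f|_m$. Then $j_s=j^*$ for all large $s$. Hence $C_s$ is eventually equal to

$$C^*=\{\,i'\le m\mid \varphi_{i'}\text{ agrees with }f\text{ wherever it is defined}\,\}.$$

Since $t(x)\to\infty$, step 2 yields $C=C^*$ for almost all $x$. Since $i\in C^*$, step 3 then succeeds with some $k\le\Phi^{\rm WS}_i(x)$ and returns $f(x)$. Only finitely many routines are involved, so the workspace is $O(t(x)+\Phi^{\rm WS}_i(x))$. □

To match Corollary 6 we need a ruler that is usually very short. The longest run of zeros gives a rough estimate of the length of a *random* string, much as in probabilistic counting [16]. A ruler must tend to infinity on *all* strings, so we add a test that certifies the estimate.

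**Proposition 11.** *There is a ruler that is $O(\log n)$ on all strings of length $n$, and $O(\log\log n)$ on all but a fraction $O(n^{-2})$ of them.*

**Proof.** Write $x=0^{a_0}10^{a_1}1\cdots10^{a_k}$. Let $\lambda=\max_i a_i$ and $b=(\lambda+2)^2$. Call $x$ *well mixed* when, for each $j\le\lambda$, every stretch of consecutive terms of $a_0,\dots,a_k$ that are all at most $j$ contains at most $b$ terms equal to $j$. Define

$$t(x)=\begin{cases}\lfloor\log(\lambda+2)\rfloor,&\text{if }x\text{ is well mixed};\\ \lfloor\log(|x|+2)\rfloor,&\text{otherwise.}\end{cases}$$

One pass over $x$ finds $\lambda$, and one further pass for each $j$ performs the test. This takes $O(\log(\lambda+2))$ workspace. The length of $x$ is counted only if the test fails. So $t(x)$ can be marked off in $O(t(x))$ workspace, and $t(x)\le\log(|x|+2)$.

*Claim 1:* Each value of $t$ is taken finitely often.

*Proof:* Suppose $x$ is well mixed, and let $N_j$ count the terms $a_i\ge j$. The terms larger than $j$ cut the sequence into at most $N_{j+1}+1$ stretches. Thus $N_j+1\le(b+1)(N_{j+1}+1)$. Since $N_{\lambda+1}=0$, we obtain

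$$|x|\le(\lambda+1)N_0\le(\lambda+1)(b+1)^{\lambda+1}.$$

So in both cases of the definition, $|x|$ is bounded in terms of $t(x)$.

*Claim 2:* With probability $1-O(n^{-2})$, a random $x$ of length $n$ is well mixed and has $\lambda\le3\log n$.

*Proof:* A union bound gives $\Pr[\lambda>3\log n]\le n^{-2}$. Cutting $x$ into disjoint pieces, as for Corollary 6, gives

$$\Pr\big[\lambda<\lfloor\tfrac12\log n\rfloor\big]\le\exp(-\sqrt n/\log n).$$

Outside the latter event, $b\ge q$, where $q=\lceil(\log n)^2/4\rceil$.

Regard $x$ as a prefix of an infinite random sequence $0^{g_0}10^{g_1}1\cdots$. The $g_i$ are independent, $\Pr[g_i=j\mid g_i\ge j]=\frac12$, and $a_i=g_i$ for $i<k$. Suppose $b\ge q$ and $x$ is not well mixed. Then, for some $i,j\le n$, the first $q$ terms of $g_i,g_{i+1},\dots$ that are at least $j$ are all equal to $j$. For fixed $i$ and $j$ this has probability $2^{-q}$. Since $(n+1)^22^{-q}=O(n^{-2})$, the claim follows, and with it the proposition. □

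Say that $\mathcal C$ is *learnable at worst-case price $g$* when some $\mathbf M$ $\mathrm{BC}^*$-identifies $\mathcal C$ and, on each $f\in co\mathcal Z^*$, almost all of its conjectures use $O(g(n))$ workspace on inputs of length $n$. Define *average price* in the same way, using the mean over inputs of length $n$. We can now answer the question of §1.

**Corollary 12.**

*(a) If $\mathcal D_2\subseteq\mathcal C\subseteq\mathcal R$, then $\mathcal C$ is learnable at worst-case price $g$ if and only if $g=\Omega(\log n)$.*

*(b) If $\mathcal{CF}\subseteq\mathcal C\subseteq\mathcal R$, then $\mathcal C$ is learnable at average price $g$ if and only if $g=\Omega(\log\log n)$.*

*(c) If $\mathcal{CF}\subseteq\mathcal C\subseteq\mathcal R$, then $\mathcal C$ is learnable with one-way programs at worst-case or average price $g$ if and only if $g=\Omega(n)$.*

*A single machine attains the bounds in (a) and (b), for all these classes and on all regular targets.*

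**Proof.** The lower bounds follow from Theorem 3, Corollary 6, and Theorem 7. For the upper bounds in (a) and (b), use $\mathbf M_t$ with the ruler of Proposition 11. For (c), make each of its conjectures first copy the input to a work tape. □

For learners of all of $\mathcal R$, Theorem 9 has an input-by-input converse. Thus the workspace bounds that such learners can guarantee on cofinite targets are, up to constant factors, exactly those that dominate a ruler.

**Proposition 13.** *Suppose $\mathbf M$ $\mathrm{BC}^*$-identifies $\mathcal R$. Then there is an $f\in co\mathcal Z^*$ such that, for almost all conjectures $p$ of $\mathbf M$ on $f$, the function $\Phi^{\rm WS}_p$ is a finite variant of a ruler.*

**Proof.** Enumerate $W_e$ with at most one new element per stage. Let $J_e$ be the set of $x$ such that a new element appears at some stage $s$ with $s\le|x|\le2s$. These sets are uniformly decidable, and $J_e$ is finite if $W_e$ is. If $W_e$ is infinite, then $J_e$ has infinite intersection with every infinite regular set, because the lengths in such a set include an infinite arithmetic progression.

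The set of strings that $p$ accepts within $k$ squares is accepted by a two-way finite automaton, and so is effectively regular. Hence the set $G$ of programs $p$ for which one of these sets is infinite is r.e. Apply Lemma 1 to $G$ and the sets $J_e$.

Almost all conjectures on the resulting $f$ accept almost every string, and accept only finitely many within any fixed workspace. Simulating such a conjecture while marking the squares it uses, with a table for the finitely many exceptions, gives a ruler. □

## 7 Positive results for EX

Finally, we show that the hypothesis of Theorem 3 cannot be weakened to unambiguous languages, and that Corollary 6 must allow infinitely many exceptional inputs. We use two classical decidability results.

- Given an unambiguous grammar and a finite automaton, it is decidable whether they define the same language [17,18].
- Given context-free grammars for $L$ and $L'$, where $L\subseteq v_1^*\cdots v_d^*$ for some strings $v_1,\dots,v_d$, it is decidable whether $L\subseteq L'$ [19].

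**Proposition 14.**

*(a) Some machine EX-identifies $\mathcal{UCF}$ and, on every $f\in\mathcal{REG}$, converges to a program that uses no workspace.*

*(b) Let $V=v_1^*\cdots v_d^*$. Some machine EX-identifies $\mathcal{CF}$ and, on every $f\in co\mathcal Z^*$, converges to a program that uses no workspace on almost all $x\in V$.*

**Proof.** *Part (a).* On $\sigma$, take the first grammar $\Gamma$ that agrees with $\sigma$ and in which a search of $|\sigma|$ steps finds no ambiguity. On a target in $\mathcal{UCF}$, this converges to the first unambiguous grammar for the target. Run for $|\sigma|$ steps a search, using the first decision procedure, for a finite automaton equivalent to $\Gamma$. Output that automaton if it is found, and a parser for $\Gamma$ otherwise. Once $\Gamma$ has settled, the search eventually succeeds exactly when the target is regular.

*Part (b).* Take the first grammar $\Gamma$ that agrees with $\sigma$. Search for $|\sigma|$ steps for the least $k$ such that $\{x\in V\mid |x|\ge k\}\subseteq L(\Gamma)$. If none is found, output a parser for $\Gamma$. Otherwise output a program that first tests membership in this regular set using only its finite control, accepts if the test succeeds, and parses if it fails. The conjectures converge to a correct program, and on a cofinite target the search succeeds. □

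**Remark 15.** Corollary 12 concerns $\mathrm{BC}^*$. For EX-learners of $\mathcal{CF}$ we obtain only that the worst-case price lies between $\Omega(\log n)$ and the $O(\log^2n)$ of the recognition algorithm in [20]. To rule out $O(\log n)$ one would have to show that some context-free language is not decidable in logarithmic space. Otherwise, Greibach's hardest language [21] would supply logarithmic-space programs for all grammars effectively. ⋄

## References

[1] E. M. Gold, Language identification in the limit, Information and Control 10 (1967) 447–474.

[2] J. Case, K.-J. Chen, S. Jain, W. Merkle, J. Royer, Generality's price: Inescapable deficiencies in machine-learned programs, Annals of Pure and Applied Logic 139 (2006) 303–326.

[3] J. Case, C. Smith, Comparison of identification criteria for machine inductive inference, Theoretical Computer Science 25 (1983) 193–220.

[4] R. Stearns, J. Hartmanis, P. Lewis, Hierarchies of memory limited computations, in: 6th Symposium on Switching Circuit Theory and Logical Design, 1965, pp. 179–190.

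[5] H. Alt, V. Geffert, K. Mehlhorn, A lower bound for the nondeterministic space complexity of context-free recognition, Information Processing Letters 42 (1992) 25–27.

[6] J. Hartmanis, Context-free languages and Turing machine computations, in: Proceedings of Symposia in Applied Mathematics 19, AMS, 1967, pp. 42–51.

[7] T. Szymanski, J. Williams, Noncanonical extensions of bottom-up parsing techniques, SIAM Journal on Computing 5 (1976) 231–250.

[8] E. Kopczyński, Invisible pushdown languages, in: 31st Symposium on Logic in Computer Science, 2016, pp. 867–872.

[9] L. Levin, Universal sequential search problems, Problems of Information Transmission 9 (1973) 265–266.

[10] J. Case, K.-J. Chen, S. Jain, Costs of general purpose learning, Theoretical Computer Science 259 (2001) 455–473.

[11] T. Zeugmann, On the power of recursive optimizers, Theoretical Computer Science 62 (1988) 289–310.

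[12] N. Flammarion, C. Pabbaraju, H. Papazov, M. Stouras, O. Svensson, Space-efficient language generation in the limit, in: 39th Conference on Learning Theory, PMLR 336, 2026, pp. 2477–2502.

[13] J. Hopcroft, J. Ullman, Introduction to Automata Theory, Languages, and Computation, Addison-Wesley, 1979.

[14] H. Rogers, Theory of Recursive Functions and Effective Computability, McGraw-Hill, 1967.

[15] M. Sipser, Halting space-bounded computations, Theoretical Computer Science 10 (1980) 335–338.

[16] P. Flajolet, G. N. Martin, Probabilistic counting algorithms for data base applications, Journal of Computer and System Sciences 31 (1985) 182–209.

[17] A. L. Semenov, Algorithmic problems for power series and for context-free grammars, Soviet Mathematics Doklady 14 (1973) 1319–1322.

[18] A. Salomaa, M. Soittola, Automata-Theoretic Aspects of Formal Power Series, Springer, 1978.

[19] S. Ginsburg, E. Spanier, Bounded ALGOL-like languages, Transactions of the American Mathematical Society 113 (1964) 333–368.

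[20] P. Lewis, R. Stearns, J. Hartmanis, Memory bounds for recognition of context-free and context-sensitive languages, in: 6th Symposium on Switching Circuit Theory and Logical Design, 1965, pp. 191–202.

[21] S. Greibach, The hardest context-free language, SIAM Journal on Computing 2 (1973) 304–310.
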